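# Public Prescriptions Make Adversarial Team Games PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversarial team game can be converted into a two-player zero-sum game in which a coordinator, knowing only the public information, prescribes an action for every private state. The conversion hides these prescriptions from the opponent. We ask what happens when they are announced, as partnership agreements are in bridge. The resulting value lies between the team-maxmin values without and with correlation, both of which can be approximated in NP. We prove that approximating it within an absolute constant is PSPACE-complete, even though the input is the entire game tree. Hardness holds for a team of two members with binary public actions and three private states per public state, whose correlated value is known to be zero. The same value is the one computed by dynamic programming over public beliefs. We also show, unconditionally, that announcing prescriptions can raise the memory needed by the coordinator from one bit to $\Omega(\sqrt N)$ bits in a game with $N$ nodes.

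## 1 Introduction

A player of a two-player zero-sum (2p0s) game with perfect recall loses nothing by announcing the randomized rule she is about to follow. Teams are different. Two teammates may secretly draw a convention, such as whether a high card is encouraging or discouraging, and then exchange public signals that the opponent cannot read. The *team-maxmin equilibrium with correlation* (TMECor) [7] allows such secrets. The *team-maxmin equilibrium* (TME) [20] allows no shared randomness at all.

Carminati, Cacciamani, Ciccone and Gatti [4] compute a TMECor by replacing the team with a coordinator who issues *prescriptions*. Their conversion isolates the team's secret in one instruction, which marks each prescription as *unseen* by the opponent. We study the game obtained by marking it as *seen*.

This change is natural in bridge, one of their motivating examples. Its laws entitle a player to an explanation of the opponents' calls, including relevant calls that were not made [21]. The change also describes any team whose only common randomness is public.

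**Related works.** Two lines of research are relevant.

The first concerns explicit game trees. Approximating the TME or TMECor value is NP-complete against a single opponent [14, 22]. Against another team, the two value problems are $\Sigma_2^P$-complete and $\Delta_2^P$-complete, respectively [6, 22]. The coordinator construction [4, 5] has been refined into the team belief DAG [6, 22], which has polynomial size when the branching factor and the team's private information are bounded. These constructions keep prescriptions inside the team, and these hardness results stop at the second level of the polynomial hierarchy.

The second concerns announced policies. Announcements preserve the value of cooperative games [16] and of 2p0s games, where they underlie public belief search [3, 19]. Sokota et al. [19] handle teams by first applying the hidden conversion. Closest to our model, Kartik, Nayyar and Mitra [13] apply belief recursions directly to games between teams, and obtain bounds lying between the maxmin and minmax values. Alon et al. [1] study leakage of a realized strategy in one-shot games. We know of no earlier classification of the complexity of the announced team game on explicit trees.

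**Original contributions.** We define the *disclosed value* and show that it equals the value of the public belief recursion, so that it can be approximated in polynomial space. Our main result is the matching lower bound: it is PSPACE-hard to decide whether disclosure costs the team nothing or costs it an absolute constant. Thus, unless NP = PSPACE, the belief recursion is harder to evaluate than either of the two values it lies between. The hard games have a trivial TMECor. We also prove that the safe imperfect-recall abstraction of [4] fails under disclosure, and that the problem returns to NP when each play contains a bounded number of prescriptions.

The lower bound is inspired by the inapproximability of stochastic satisfiability, due to Condon et al. [8]. Their theorem assumes fair coins, whereas our coordinator can fix a small constant fraction of the coins at a small price. We therefore modify the Shamir–Shen protocol [17, 18] to tolerate this, and then apply a PCP of proximity [2, 9]. Making a debate error-resilient before applying such a PCP is an idea of Drucker [11], who treats two competing provers. Interactive proofs with imperfect randomness appear in [10]. Combining claims by interpolation goes back to [15], and measuring predictability by entropy is familiar from repeated games [12].

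## 2 Preliminaries

**Adversarial Team Games and Public States.** A game $\mathcal G$ is a finite tree with $N$ nodes, played by a team, an opponent and chance. Every player has perfect recall. At a terminal node $z$, the team receives $u(z)\in[-1,1]$ from the opponent. We write $I(h)$ for the information set (infoset) of a node $h$, and $A(I)$ for the actions at $I$. The input lists the whole tree, with rational payoffs and probabilities.

The game comes with a partition of its nodes into *public states*, with two properties.

1. The nodes of a public state have the same depth. They have the same acting player or are all terminal, and their parents lie in a single public state.
2. Every infoset of every player is contained in a public state.

Public states therefore form a tree. In the terminology of [4], this covers games in which public actions determine the order of play and the opponent sees whatever is public for the team.

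A *prescription* at a player's public state $S$ is a tuple $\Gamma$ containing a distribution $\Gamma[I]$ over $A(I)$ for each infoset $I\subseteq S$. It is *pure* if all these distributions are point masses.

**Strategies and Values.** The value $v_{\mathrm{TME}}$ is the largest payoff that the team can guarantee with independent behavioral strategies. The value $v_{\mathrm{Cor}}$ is the largest that it can guarantee by secretly drawing a joint plan before play. The *gap problem* for a value $v$ is the following: given $\mathcal G$ and rationals $\lambda$ and $\varepsilon>0$, distinguish $v\ge\lambda$ from $v\le\lambda-\varepsilon$.

Logarithms are in base two. We write $H$ for entropy and $H_2$ for the binary entropy function.

## 3 How to Coordinate Without Secrets

**Definition 1 (Disclosed game).** Whenever play enters a public state $S$ of a team member, a coordinator announces a prescription $\Gamma$. The member, at infoset $I$, draws her action from $\Gamma[I]$. The *record* $R$ is the list of prescriptions announced so far. The coordinator knows $(S,R)$, and the opponent knows his infoset and $R$.

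A coordinator strategy assigns a finitely supported distribution over prescriptions to each $(S,R)$. The *disclosed value* $v_{\mathrm{Dis}}$ is the supremum of the payoffs that such strategies guarantee. Allowing only pure prescriptions defines $v^{\mathrm{pure}}_{\mathrm{Dis}}$.

By Kuhn's theorem, a coordinator with a private random state is no more powerful. When team actions are public, the pure version is exactly the game produced by Algorithm 1 of [4], with prescriptions marked as seen by the opponent. The general version lets members keep their individual coins private. Our complexity results hold for both.

There is an equivalent description without a coordinator. Before each team move, everybody sees a random signal, whose distribution the team chooses as a function of the public state and earlier signals. Members then use independent behavioral strategies that may depend on the signals. The signals determine the prescriptions, so the team cannot guarantee more than $v_{\mathrm{Dis}}$. Conversely, the prescription itself can serve as the signal.

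**Proposition 1.** *In every game, $v_{\mathrm{TME}}\le v_{\mathrm{Dis}}\le v_{\mathrm{Cor}}$.*

All proofs are in Appendix A. For a team of one, the three values coincide and are computable in polynomial time.

## 4 Public Belief Representation

Let $w\in[0,1]^S$ be a vector of reach probabilities, that is, an unnormalized belief on $S$. A prescription updates it by
$$w^\Gamma(ha)=w(h)\,\Gamma[I(h)](a).$$
At a terminal state, put $W(S,w)=\sum_{z\in S}w(z)u(z)$. Elsewhere, put
$$W(S,w)=\operatorname*{opt}_{\Gamma}\ \sum_{S'\text{ child of }S}W\big(S',\,w^\Gamma|_{S'}\big).\tag{1}$$
Here opt is a maximum at team states and a minimum at opponent states. At chance states there is no optimization, and the update uses the given probabilities.

In (1), both sides announce their rules. In Definition 1, only the team does. This difference does not affect the value.

**Theorem 2.** *We have $v_{\mathrm{Dis}}=W(\mathrm{root},1)$. Both $v_{\mathrm{Dis}}$ and $v^{\mathrm{pure}}_{\mathrm{Dis}}$ can be computed within $\varepsilon$ in space polynomial in the input size and $\log(1/\varepsilon)$.*

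## 5 Formula-to-Game Conversion Algorithm

We reduce from a problem in which variables must satisfy a formula while some of them remain unpredictable.

**Definition 2 (Online formula).** An *online formula* $\Phi$ consists of a 3-CNF over ordered variables $x_1,\dots,x_n\in\{\pm1\}$ and a nonempty set $C\subseteq\{1,\dots,n\}$ of *coins*. Each clause has three distinct variables. For a distribution $\mu$ over assignments, let $\mathrm{unsat}(\mu)$ be the expected fraction of violated clauses, and let
$$\mathrm{bias}(\mu)=\frac1{|C|}\sum_{t\in C}\mathbb E\,\big|\mathbb E[x_t\mid x_1,\dots,x_{t-1}]\big|.$$
Define $\mathrm{cost}(\Phi)=\min_\mu\big(\mathrm{bias}(\mu)+\mathrm{unsat}(\mu)\big)$.

A variable that is not a coin and occurs in no clause is best made constant. Deleting it preserves the cost, so we assume that there are none.

Algorithm 1 turns $\Phi$ into a game with team members $P_1$ and $P_2$. In round $t$, member $P_1$ may have to signal a sign $s$ to $P_2$. She can do so by playing $s$ or by playing $-s$, and this choice of convention represents $x_t$. Signaling takes place in at most one round of each play, which keeps the tree small. Nevertheless, a convention is announced in every round that is played.

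> **Algorithm 1. The game $\mathcal G_\Phi$.**
>
> 1. The opponent publicly chooses either to quit, with payoff $0$, or to play.
> 2. Chance draws a *test*, seen only by the opponent. With probability $1/5$, it is a uniformly random coin. Otherwise, it is a uniformly random clause.
> 3. Chance draws an *active round* $\tau$, seen by nobody. For coin $t$, it sets $\tau=t$. For a clause on $x_{t_1},x_{t_2},x_{t_3}$, it draws $\tau$ uniformly from $\{t_1,t_2,t_3,\infty\}$.
> 4. For $t=1,\dots,n$:
>    - (a) If the test is coin $t$, the opponent secretly chooses a *bet* $y\in\{\pm1\}$.
>    - (b) Chance privately gives $P_1$ a state $s$. It is uniform in $\{\pm1\}$ if $t=\tau$, and is $0$ otherwise.
>    - (c) $P_1$ publicly plays $a\in\{\pm1\}$. If $s=0$, only $+1$ is available.
>    - (d) If $a=+1$ and the test is a clause containing $x_t$, the opponent secretly chooses a *report* $y_t\in\{\pm1\}$.
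>    - (e) Chance publicly announces whether $t=\tau$. If so, $P_2$ publicly guesses $g\in\{\pm1\}$ and the game ends.
> 5. The team's payoff $u$ is given by
> $$3u=\begin{cases}gs-1-yas&\text{in a coin test},\\[2pt] \tfrac12gs-y_\tau s\,\mathbf 1[a=+1]&\text{in a clause test with }\tau<\infty,\\[2pt] -\mathbf 1[\text{the reports violate the clause}]&\text{in a clause test with }\tau=\infty.\end{cases}$$

When the condition in (a) or (d) fails, the opponent has a single dummy action. Grouping nodes by depth and public actions then gives public states as in Section 2. For a formula with $m$ clauses, the game has $O(n(n+m))$ nodes.

**Theorem 3.** *The game $\mathcal G_\Phi$ satisfies*
$$v_{\mathrm{Dis}}=v^{\mathrm{pure}}_{\mathrm{Dis}}=-\frac{\mathrm{cost}(\Phi)}{15},\qquad v_{\mathrm{Cor}}=0.$$

**Theorem 4.** *There is a constant $\gamma>0$ such that it is PSPACE-hard to distinguish $\mathrm{cost}(\Phi)=0$ from $\mathrm{cost}(\Phi)\ge\gamma$.*

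Theorems 2–4 give our main result, with $\varepsilon_0=\gamma/15$.

**Theorem 5.** *The gap problems for $v_{\mathrm{Dis}}$ and $v^{\mathrm{pure}}_{\mathrm{Dis}}$ are PSPACE-complete. For an absolute constant $\varepsilon_0>0$, it is PSPACE-hard to distinguish value $0$ from value at most $-\varepsilon_0$, even when all of the following hold:*

- *the team has two members, whose moves are public and have at most two options;*
- *only one member has private information, with at most three infosets per public state;*
- *$v_{\mathrm{Cor}}=0$.*

## 6 Abstractions under Disclosure

**Safe Imperfect Recall.** With hidden prescriptions, the coordinator may forget what it prescribed to private states that have since been excluded [4]. In $\mathcal G_\Phi$, only the state $s=0$ survives a round, so this abstraction retains nothing between rounds. Under disclosure, a large amount of this information can be necessary.

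A coordinator has *$b$ bits of memory* if it is a randomized machine that sees the current public state and carries only a $b$-bit state from one prescription to the next.

**Theorem 6.** *For every $n$, there is a game with $O(n^2)$ nodes, satisfying the restrictions of Theorem 5, in which $v_{\mathrm{Dis}}=v_{\mathrm{Cor}}=0$. With hidden prescriptions, one bit of memory suffices to guarantee $0$. With disclosed prescriptions, guaranteeing $-1/1200$ requires at least $2n/3$ bits.*

**Pruning Prescriptions.** A few prescriptions per decision always suffice, although which ones are needed depends on the payoffs and on the record.

**Proposition 7.** *Suppose that every play contains at most $d$ team moves. Then both gap problems can be solved in nondeterministic time $N^{O(d)}$ times a polynomial in the input length. In particular, they are in NP for fixed $d$.*

Thus a bounded number of disclosures does not take the problem up the polynomial hierarchy.

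## 7 Conclusions

The tractability of teams with little private information depends on keeping prescriptions secret. Once they are announced, approximating the value is PSPACE-complete with three private states, and the coordinator may need $2^{\Omega(\sqrt N)}$ memory states.

Our hard games are deep, as Proposition 7 suggests they must be, and their opponent has many private states. The results therefore do not determine how much disclosure costs in particular card games. We also leave open the complexity of comparing $v_{\mathrm{Dis}}$ exactly with a rational number.

## A Proofs

### A.1 Proof of Proposition 1

Given a behavioral profile of the team, let the coordinator announce its restriction to each public state. The record is then a function of the public state, which the opponent already knows. Hence $v_{\mathrm{TME}}\le v_{\mathrm{Dis}}$.

Given a coordinator strategy, draw all its random choices in advance. Each outcome fixes one prescription at every team state, and so fixes a behavioral profile. This yields a distribution over joint plans with the same payoff against every opponent who ignores the record. Hence $v_{\mathrm{Dis}}\le v_{\mathrm{Cor}}$. ∎

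### A.2 Proof of Theorem 2

A *$K$-grid* prescription has all probabilities in $\frac1K\mathbb Z$. Any prescription can be rounded to the grid with $\ell_1$ error at most $N/K$ at each infoset. Put $\eta=N^2/K$. Let $v^K$ be the value of the disclosed game with only grid prescriptions, which is a finite 2p0s game with perfect recall.

**Rounding the game.** Clearly $v^K\le v_{\mathrm{Dis}}$. Conversely, a coordinator can simulate any strategy $\pi$ internally and announce the rounded prescriptions. Any opponent strategy in the grid game can also be used against $\pi$, by rounding the record.

Conditional on the coordinator's randomness, these two matchups give behavioral profiles of $\mathcal G$ that differ by at most $N/K$ at each node. Their payoffs differ by at most $\eta$. Thus $v_{\mathrm{Dis}}\le v^K+\eta$.

**Solving the grid game.** Let $W^K$ denote (1) with the maxima restricted to the grid. By the minimax theorem and Kuhn's theorem, $v^K$ is the minimum, over behavioral strategies $\sigma$ of the opponent, of the coordinator's best-response payoff. Such a $\sigma$ consists of a freely chosen prescription for each pair $(S,R)$ at which the opponent acts.

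For fixed $\sigma$, the best response is found by backward induction on the tree of pairs $(S,R)$, using unnormalized reach probabilities. The induction maximizes over prescriptions at team states and sums over child public states. Distinct branches of this tree involve disjoint sets of later coordinates of $\sigma$. The minimum over those coordinates therefore passes inside each sum and each maximum. Induction from the leaves gives $v^K=W^K(\mathrm{root},1)$. In particular, $v^{\mathrm{pure}}_{\mathrm{Dis}}=W^1(\mathrm{root},1)$.

**Rounding the recursion.** Updates preserve total mass and $\ell_1$ distance. By induction,
$$|W(S,w)-W(S,w')|\le\|w-w'\|_1,$$
and the same holds when any optimizations are restricted. Rounding $\Gamma$ moves $w^\Gamma$ by at most $(N/K)\|w\|_1$. A second induction shows that restricting the maxima, the minima, or both to the grid changes the value at $(S,w)$ by at most $\mathrm{height}(S)\,(N/K)\|w\|_1$. At the root this is at most $\eta$. Letting $K\to\infty$ proves $v_{\mathrm{Dis}}=W(\mathrm{root},1)$.

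Finally, take $K\ge N^2/\varepsilon$ and evaluate (1) depth-first with both sides on the grid. For the pure value, keep the team's prescriptions pure. The recursion has depth at most $N$, and each level stores polynomially many rationals. They have a common denominator equal to $K^N$ times the product of the input denominators. The space used is therefore polynomial. ∎

### A.3 Proof of Theorem 3

The *main line* consists of the public states at which the opponent has not quit, $P_1$ has always played $+1$, and no round has been announced as active. A coordinator strategy determines a joint distribution of the prescriptions $\Gamma_1,\dots,\Gamma_n$ issued to $P_1$ along this line.

If the opponent plays, the game stays on the main line until $P_1$ acts in round $\tau$. The prescriptions issued up to that point therefore follow this distribution, whatever the test, the value of $\tau$ and the opponent's choices.

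Let $\theta_t=\mathbb E[as]$, where $s$ is uniform in $\{\pm1\}$ and $a$ is drawn from $\Gamma_t$ in state $s$. Let $x_t$ be the sign of $\theta_t$, with $x_t=+1$ if $\theta_t=0$. We say that the coordinator *induces* the distribution of $(x_1,\dots,x_n)$.

A coordinator is *plain* if in each round it prescribes $a=x_ts$ for $s\ne0$, and $g=x_ta$. A plain coordinator uses only pure prescriptions, and every distribution is induced by one.

**Lemma 8.** *A coordinator that induces $\mu$ guarantees at most $-(\mathrm{bias}(\mu)+\mathrm{unsat}(\mu))/15$. Equality holds if it is plain.*

*Proof.* Fix a pure opponent strategy that does not quit. His bet on coin $t$ is a function of $\Gamma_1,\dots,\Gamma_{t-1}$. When he makes a report in round $t$, he has the same information whether $\tau=t$ or $\tau>t$. His report $y_t$ is therefore a function of the clause and $\Gamma_1,\dots,\Gamma_t$ alone.

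Condition on the test, on $\tau=t$ and on $\Gamma_1,\dots,\Gamma_t$. Then
$$\mathbb E\big[s\,\mathbf 1[a=+1]\big]=\frac{\theta_t}{2},\qquad \mathbb E\big[s\,\mathbf 1[a=-1]\big]=-\frac{\theta_t}{2}.$$
Given $a$, the guess $g$ is independent of $s$. Hence $\mathbb E[gs]\le|\theta_t|$.

In a coin test, the conditional expectation of $3u$ is thus at most
$$|\theta_t|-1-y\theta_t=|\theta_t|(1-yx_t)-1\le-yx_t.$$
In a clause test, it is at most
$$\tfrac12|\theta_t|(1-y_tx_t)\le\mathbf 1[y_t\ne x_t].$$
All these inequalities are equalities for a plain coordinator. The coin test and each of the four cases of a clause test have probability $1/5$. Consequently,
$$15\,\mathbb E[u]\le\operatorname*{avg}_{t\in C}\mathbb E[-yx_t]+\operatorname*{avg}_{\text{clauses}}\mathbb E\Big[\sum_{i=1}^3\mathbf 1[y_{t_i}\ne x_{t_i}]-\mathbf 1[\text{the reports violate the clause}]\Big],\tag{2}$$
with equality for a plain coordinator.

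The opponent can bet the sign of $\mathbb E[x_t\mid x_1,\dots,x_{t-1}]$ and report $y_t=x_t$. The right side of (2) is then $-\mathrm{bias}(\mu)-\mathrm{unsat}(\mu)$, which proves the first claim.

Against a plain coordinator, he cannot do better. The record before round $t$ contains exactly $x_1,\dots,x_{t-1}$, so this bet is optimal. Any false report makes the bracket in (2) nonnegative, while truthful reports make it nonpositive. Quitting gives the team $0$, which is no smaller. ∎

Lemma 8 gives the formula for both disclosed values.

For the correlated value, quitting shows that $v_{\mathrm{Cor}}\le0$. Now let the team play plainly with secret, independent, uniform $x_t$. Equation (2) holds with equality, and the bets and reports do not depend on $x$. The first term is $0$ and the second is at least $3/2-1$. Hence $v_{\mathrm{Cor}}=0$. ∎

### A.4 Proof of Theorem 4

We use two published results. Signs are identified with bits throughout.

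**Fact A (Arithmetization [17, 18]).** Let $\Psi$ be a closed quantified 3-CNF with $k$ variables, and let $\mathbb F$ be a finite field. There are polynomials $f_0,\dots,f_D$ on $\mathbb F^k$ of total degree at most $\kappa$, where $D,\kappa\ge1$ are polynomial in $|\Psi|$ and independent of $\mathbb F$, with the following properties.

- $f_0$ is the constant $1$ if $\Psi$ is true, and the constant $0$ otherwise.
- $f_D$ can be evaluated in polynomial time.
- For $i<D$,
$$f_i(z)=\Lambda_i\big(z,\,f_{i+1}(z[i,0]),\,f_{i+1}(z[i,1])\big).$$
Here $\Lambda_i$ is computable in polynomial time, and $z[i,b]$ is $z$ with one coordinate, determined by $i$, replaced by $b$.

The maps $\Lambda_i$ are the usual universal, existential and linearization operators.

**Fact B (PCPs of proximity [2, 9]).** For every $\delta>0$, there are $\alpha>0$ and a polynomial-time map from Boolean circuits with input $X$ to 3-CNFs $\varphi(X,Y)$ with the following properties.

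- If the circuit accepts $X$, then some $Y$ satisfies $\varphi$.
- If $X$ has relative Hamming distance at least $\delta$ from every accepted input, then every $Y$ leaves at least an $\alpha$ fraction of the clauses violated.

We first build a protocol in which a false statement can be accepted only if the prover is lucky in at least half of the phases. Each phase works on all levels $f_i$ at once, and must justify the claims of every earlier phase.

**The protocol.** Put
$$r=2D,\qquad\beta=2r\kappa(D+1),\qquad q=\max\{32,\lceil5\log\beta\rceil\},\qquad\mathbb F=\mathbb F_{2^q}.$$
Since $q=O(\log|\Psi|)$, the field can be constructed in polynomial time. Fix distinct elements $e_{j,b}\in\mathbb F$ for $1\le j\le r$ and $b\in\{0,1\}$.

A *transcript* is a sequence $(M_1,\rho_1,\dots,M_r,\rho_r)$ with $\rho_j\in\mathbb F$. For each level $0\le i\le D$, the message $M_j$ lists the coefficients of a curve $c_{j,i}:\mathbb F\to\mathbb F^k$ of degree at most $2r$, and of a univariate polynomial $p_{j,i}$ of degree at most $2r\kappa$. Write
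$$z_{j,i}=c_{j,i}(\rho_j),\qquad v_{j,i}=p_{j,i}(\rho_j).$$
*Claim $(j,i)$* is the statement $f_i(z_{j,i})=v_{j,i}$. The transcript is *accepted* if it passes two checks, both of which take polynomial time.

1. For every $j$, we have $v_{j,0}=1$ and $v_{j,D}=f_D(z_{j,D})$.
2. For all $j<j'$ and $i<D$, we have $c_{j',i+1}(e_{j,b})=z_{j,i}[i,b]$ for $b=0,1$, and
$$v_{j,i}=\Lambda_i\big(z_{j,i},\,p_{j',i+1}(e_{j,0}),\,p_{j',i+1}(e_{j,1})\big).$$

Let $B(M_j)$ be the set of roots of those polynomials $p_{j,i}-f_i\circ c_{j,i}$ that are nonzero. Then $|B(M_j)|\le\beta$. Phase $j$ is *lucky* if $\rho_j\in B(M_j)$.

**Lemma 9.** *If $\Psi$ is true, each $M_j$ can be chosen as a function of $\rho_1,\dots,\rho_{j-1}$ so that the transcript is always accepted. If $\Psi$ is false, every accepted transcript has at least $r/2$ lucky phases.*

*Proof.* Suppose that $\Psi$ is true. Check 2 prescribes fewer than $2r$ points on each curve, all determined by earlier phases. Choose the curves by interpolation and set $p_{j,i}=f_i\circ c_{j,i}$. Both checks then hold by Fact A.

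Suppose that $\Psi$ is false and that an accepted transcript has phases $j_0<\dots<j_D$, none of them lucky. Claim $(j_0,0)$ is false by check 1.

If claim $(j_i,i)$ is false and $i<D$, then check 2 and Fact A imply
$$p_{j_{i+1},\,i+1}\ne f_{i+1}\circ c_{j_{i+1},\,i+1}.$$
Phase $j_{i+1}$ is not lucky, so these polynomials differ at $\rho_{j_{i+1}}$. Thus claim $(j_{i+1},i+1)$ is false.

By induction, claim $(j_D,D)$ is false, contradicting check 1. Hence at most $D=r/2$ phases are not lucky. ∎

**The online formula.** Encode messages with an explicit binary linear code of polynomial length $\ell$ and relative distance at least $1/10$. By repeating codewords, we may assume that $q$ divides $\ell$.

Encode a transcript as $2r$ blocks of length $\ell$. Phase $j$ contributes the codeword of $M_j$, followed by a block of $\ell/q$ copies of $\rho_j$. A polynomial-size circuit recognizes the encodings of accepted transcripts. Apply Fact B to this circuit with $\delta=1/160$, and substitute the same $q$ variables for all copies of each $\rho_j$.

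Using fresh variables added to $Y$, replace each clause by four clauses on three distinct variables, which can all be satisfied exactly when the original clause is. This loses a factor of at most four in $\alpha$. We keep the name $\alpha$ for the resulting constant, and assume $\alpha\le1/8$.

Order the variables as
$$X_1,\ \rho_1,\ \dots,\ X_r,\ \rho_r,\ Y,$$
where $X_j$ is the block intended for the codeword of $M_j$. The coins are the bits of $\rho_1,\dots,\rho_r$. This defines $\Phi$ in polynomial time.

**Completeness.** Suppose that $\Psi$ is true. Draw the coins independently and uniformly, choose the messages by Lemma 9, and finally choose a satisfying $Y$. Both bias and unsat are zero.

**Soundness.** Suppose that $\Psi$ is false, and let $\mu$ be any distribution over assignments. Let $M_j$ be the message whose codeword is nearest to $X_j$, with ties broken by a fixed rule. Let $U_j$ be the set of $q$-bit strings at relative distance less than $1/20$ from some element of $B(M_j)$.

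The set $U_j$ is determined by the variables preceding $\rho_j$. Since $H_2(1/20)<0.3$,
$$|U_j|\le\beta\,2^{0.3q}\le2^{q/2}.$$
Let $Z$ be the fraction of phases with $\rho_j\in U_j$.

*An assignment that violates less than an $\alpha$ fraction of the clauses has $Z\ge1/4$.* By Fact B, its string of $2r$ blocks is at relative distance less than $1/160$ from the encoding of an accepted transcript $(M'_j,\rho'_j)_j$. Fewer than $r/4$ blocks can then have relative error at least $1/20$.

By Lemma 9, at least $r/4$ phases are therefore lucky in that transcript and have error below $1/20$ in both blocks. In each such phase, unique decoding gives $M_j=M'_j$. Moreover, $\rho_j$ is at distance less than $1/20$ from $\rho'_j\in B(M_j)$. Thus $\rho_j\in U_j$.

*The event $Z\ge1/4$ is unlikely when the bias is small.* Let $b_j$ be the average of $\mathbb E\,|\mathbb E[x_t\mid x_1,\dots,x_{t-1}]|$ over the coins of $\rho_j$. Let $V_j$ denote all variables preceding $\rho_j$. By concavity, a random sign with mean $\nu$ has entropy at least $1-|\nu|$. The chain rule gives
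$$H(\rho_j\mid V_j)\ge q(1-b_j).$$
On the other hand, first revealing whether $\rho_j\in U_j$ gives
$$H(\rho_j\mid V_j)\le1+q-\frac q2\Pr[\rho_j\in U_j].$$
Hence $\Pr[\rho_j\in U_j]\le2b_j+2/q$. Averaging over $j$ yields $\mathbb E[Z]\le2\,\mathrm{bias}(\mu)+1/16$. By Markov's inequality,
$$\Pr[Z\ge1/4]\le8\,\mathrm{bias}(\mu)+\tfrac14.$$

Together, the two statements give
$$\mathrm{unsat}(\mu)\ge\alpha\big(\tfrac34-8\,\mathrm{bias}(\mu)\big)\ge\tfrac34\alpha-\mathrm{bias}(\mu).$$
Thus $\mathrm{cost}(\Phi)\ge\gamma:=3\alpha/4$. Deciding whether $\Psi$ is true is PSPACE-complete, which proves the theorem. ∎

### A.5 Proof of Theorem 6

Take variables $x_1,\dots,x_{2n+1}$, of which the first $n$ are coins. For each $t\le n$, take the two clauses expressing $x_t=x_{n+t}$, and extend each of them once by $x_{2n+1}$ and once by its negation. Exactly one of these four clauses is violated if $x_t\ne x_{n+t}$, and none otherwise.

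This formula has cost zero. Its game therefore has $O(n^2)$ nodes and $v_{\mathrm{Dis}}=v_{\mathrm{Cor}}=0$. The hidden strategy in Appendix A.3 stores only the current convention, which takes one bit.

Suppose that a coordinator with $b$ bits guarantees $-1/1200$ under disclosure. By Lemma 8, the distribution it induces satisfies $\mathrm{bias}+\mathrm{unsat}\le1/80$. The average of $\Pr[x_t\ne x_{n+t}]$ over $t\le n$ is $4\,\mathrm{unsat}\le1/20$.

Put $L=(x_1,\dots,x_n)$ and $L'=(x_{n+1},\dots,x_{2n})$. As in Appendix A.4, $H(L)\ge n(1-1/80)$. Fano's inequality and concavity give $H(L\mid L')\le nH_2(1/20)$.

The vectors $L$ and $L'$ are independent given the memory state after round $n$. Their mutual information is therefore at most $b$, so
$$b\ge H(L)-H(L\mid L')\ge n\big(1-\tfrac1{80}-0.3\big)\ge\tfrac23n.\qquad∎$$

### A.6 Proof of Proposition 7

Take an optimal behavioral strategy $\pi$ in the grid game of Appendix A.2, with $\eta\le\varepsilon/4$. For the pure value, take $K=1$.

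Fix a coordinator infoset $(S,R)$. Group the nodes of $S$ by the opponent's sequence $\xi$ of past infosets and actions. There are at most $N$ groups. By perfect recall, each later infoset of the opponent lies below only one group. He also sees the prescription $\Gamma$ issued at $S$, so he can optimize his continuation separately for each pair $(\xi,\Gamma)$.

After this optimization, the plays through $(S,R)$ contribute
$$\sum_\xi\omega_\xi\sum_\Gamma\pi(\Gamma\mid S,R)\,F_\xi(\Gamma)$$
to the payoff. Here $\omega_\xi\ge0$ depends only on earlier choices, and $F_\xi(\Gamma)$ depends on neither $\omega$ nor $\pi(\cdot\mid S,R)$.

By Carathéodory's theorem, some distribution on at most $N+1$ prescriptions preserves all the inner sums. Substituting it for $\pi(\cdot\mid S,R)$ preserves the guarantee. After doing this at every infoset, at most $N(N+1)^d$ pairs $(S,R)$ remain reachable.

Round the remaining probabilities to $O(\log(N/\varepsilon))$ bits, losing at most another $\varepsilon/4$. The resulting strategy is a certificate of the stated size. Its guarantee is computed by a best response of the perfect-recall opponent, in time polynomial in that size and the input length. The verifier accepts if the guarantee is at least $\lambda-\varepsilon/2$. Such a certificate exists when the value is at least $\lambda$, and none exists when it is at most $\lambda-\varepsilon$. ∎
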